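# The Optimization Landscape of Maximum Mean Discrepancy Is Benign at Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models without a tractable likelihood are often trained by minimizing the Maximum Mean Discrepancy (MMD), a non-convex objective. Alon, Globerson and Wiesel showed that, with a Gaussian kernel, this objective has no bad local minima in three models whose only unknown is a single vector. We prove that the landscape stays benign when the mean and a covariance factor of any rank are learned together. This holds in every dimension and for every smooth scale mixture of Gaussian kernels. For the energy distance the result extends to elliptical models, including equal-weight mixtures of two Gaussians with both means free, where the Gaussian kernel fails. We also treat generators whose rank is too small, and give a quantitative guarantee for finite samples.

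## 1 Introduction

An implicit generative model is trained by comparing its samples with the data. MMD (Gretton et al., 2012) is a convenient way to make this comparison, since it needs neither a density nor a trained discriminator. The resulting loss is non-convex in the parameters, so gradient descent (GD) could stop at a wrong model.

Alon, Globerson and Wiesel (2021), henceforth AGW, ruled this out for the Gaussian kernel in three cases: a Gaussian with unknown mean, a centered Gaussian with covariance $aa^T+\varepsilon^2I$, and a mixture of two Gaussians with opposite means. Their proofs solve the stationarity equations of a closed-form population loss. They do not cover a second latent dimension, joint estimation of location and shape, or other kernels. AGW also leave open the questions of vanishing gradients and finite samples.

We study the affine generator $x=\mu+Az+\text{noise}$, with both $\mu\in\mathbb R^d$ and $A\in\mathbb R^{d\times k}$ unknown.

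**Our contribution:**

- For Gaussian $z$, and for Gaussian scale mixtures, every stationary point is a global minimum or a strict saddle. There is no condition on dimension, rank, conditioning or bandwidth (Theorem 1).
- If the target has rank above $k$, every local minimum recovers a leading principal subspace. For the Gaussian kernel every local minimum is again global, and we find it explicitly (Theorem 2).
- For the energy distance, $z$ may have any spherically symmetric law with four moments (Theorem 3). With Gaussian noise and sub-Gaussian $z$, GD converges to a global minimum from almost every initialization (Corollary 4).
- For Gaussian $z$ the strict saddle property holds with explicit constants, and it gives a guarantee for the empirical loss with a sample size linear in $d$ (Theorem 6).

The main argument does not solve the stationarity equations. It combines rotation invariance with the sign of the mixed derivative of the loss with respect to the model and the target.

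### 1.1 Related Work

The closest work is AGW. More recently, Logarajah, Knoblauch and Sharrock (2026) proved landscape guarantees for MMD over sufficiently many weighted atoms in one dimension. Kang et al. (2026) proved global convergence of a preconditioned method, assuming gradient dominance and a residual condition along the trajectory. Neither gives the landscape of a multivariate generator of higher rank.

Results at every rank are known for other losses with explicit matrix formulas: squared error (Baldi and Hornik, 1989), the probabilistic PCA likelihood (Tipping and Bishop, 1999) and the Bures–Wasserstein distance (Bréchet et al., 2023). General results on factorized objectives, such as Zhu et al. (2018), require restricted strong convexity with a small condition number. MMD is generally not even convex in the covariance.

Several of our ingredients are classical. Exchanging two eigenvectors by a rotation goes back at least to Baldi and Hornik. The use of a null vector of the factor is from the Burer–Monteiro literature (Journée et al., 2010). Commutation principles for invariant problems appear in Ramírez, Seeger and Sossa (2013); see also Wang (2026) on nearness problems for invariant divergences. Our use of the mixed derivative resembles the twist condition of optimal transport. We also use the representation of the energy distance by one-dimensional projections (Baringhaus and Franz, 2004), and the uniform convergence approach to empirical landscapes of Mei, Bai and Montanari (2018).

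## 2 Problem Setup

For $\theta=(\mu,A)\in\mathbb R^d\times\mathbb R^{d\times k}$, let $P_\theta$ be the law of
$$x=\mu+Az+\varepsilon\xi,\qquad \xi\sim\mathcal N(0,I_d).$$
The noise level $\varepsilon\ge0$ is known. The latent vector $z\in\mathbb R^k$ is independent of $\xi$, spherically symmetric, not almost surely zero, and satisfies $\mathbb E\|z\|^4<\infty$. The data follow $P_{\theta^*}$. We write
$$\delta=\mu-\mu^*,\qquad S=AA^T,\qquad T=A^*A^{*T}.$$
The rank of $T$ may be less than $k$, so overparameterized generators are included.

We use kernels of the form $\text{const}-\psi_0(x-y)$, where
$$\psi_0(x)=\int_0^\infty\big(1-e^{-a\|x\|^2/2}\big)\,\nu(da)$$
and $\nu\neq0$ is a positive measure on $(0,\infty)$ with $\int\min(1,a)\,d\nu<\infty$. By Schoenberg's theorem these are, apart from a quadratic term, all the continuous radial kernels that are conditionally positive definite in every dimension. The loss is the squared MMD,
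$$L(\theta)=2\,\mathbb E\psi_0(x-y)-\mathbb E\psi_0(x-x')-\mathbb E\psi_0(y-y'),$$
with independent $x,x'\sim P_\theta$ and $y,y'\sim P_{\theta^*}$.

The noise can be absorbed into the kernel. Let $\nu_\varepsilon$ be the image of $(1+2a\varepsilon^2)^{-d/2}\nu(da)$ under $a\mapsto a/(1+2a\varepsilon^2)$, and set
$$\Lambda(d\omega)=e^{-\varepsilon^2\|\omega\|^2}\!\int\mathcal N(d\omega;0,aI)\,d\nu=\int\mathcal N(d\omega;0,aI)\,d\nu_\varepsilon,$$
$$\psi(x)=\int(1-\cos\omega^Tx)\,d\Lambda=\int\big(1-e^{-a\|x\|^2/2}\big)\,d\nu_\varepsilon .$$
We call the kernel **admissible** if $\int(a+a^2)\,d\nu_\varepsilon<\infty$. This smoothness condition is automatic when $\varepsilon>0$. When $\varepsilon=0$ it holds for the Gaussian, rational quadratic, inverse multiquadric and multiquadric kernels, and for their sums.

Let $\varphi(s)=\mathbb E\cos(\sqrt s\,z_1)$, so that $\mathbb Ee^{iv^Tz}=\varphi(\|v\|^2)$. Then
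$$
\begin{aligned}
L(\theta)&=\int\big|e^{i\omega^T\delta}\varphi(\omega^TS\omega)-\varphi(\omega^TT\omega)\big|^2d\Lambda\\
&=2\,\mathbb E\psi(\delta+Az-A^*z')-\mathbb E\psi(Az-Az')+\text{const}.
\end{aligned}\tag{1}
$$
Since $\nabla^2\psi$ is bounded and continuous, $L$ is $C^2$ with a bounded Hessian. At $\delta=0$ the loss equals
$$F(S,T)=\int\big(\varphi(\omega^TS\omega)-\varphi(\omega^TT\omega)\big)^2d\Lambda .$$
The moment assumption makes $\varphi$ a $C^2$ function on $[0,\infty)$ with $\varphi,\varphi',\varphi''$ bounded. Extend it to $\mathbb R$ with the same properties. Then $F$ is $C^2$ on pairs of symmetric matrices. We denote its gradient in $S$ by $G(S,T)$, and define
$$B_{S,T}(H,H')=-\partial_S\partial_TF[H,H']=2\int\varphi'(\omega^TS\omega)\,\varphi'(\omega^TT\omega)\,(\omega^TH\omega)(\omega^TH'\omega)\,d\Lambda. \tag{2}$$

**Definition 1.** A stationary point is *second-order stationary* if its Hessian is positive semidefinite, and a *strict saddle* otherwise. A landscape is *benign* if every second-order stationary point is a global minimum.

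## 3 Theoretical Results

We treat Gaussian models of sufficient rank (Sec. 3.1) and insufficient rank (Sec. 3.2), then mixtures and other elliptical models (Sec. 3.3), and finally finite samples (Sec. 3.4).

### 3.1 Gaussian with Unknown Mean and Covariance

Our first model is $\mathcal N(\mu,AA^T+\varepsilon^2I)$. We also allow a random scale in the latent vector, which covers Laplace laws and Student laws with more than four degrees of freedom.

**Theorem 1.** *Let $z=\sqrt\tau\,g$, where $g\sim\mathcal N(0,I_k)$ and $\tau>0$ is independent of $g$ with $\mathbb E\tau^2<\infty$. For all $d,k,\theta^*$ and every admissible kernel, each stationary point of $L$ is either a global minimum, with $\mu=\mu^*$ and $AA^T=A^*A^{*T}$, or a strict saddle.*

*Proof.* We use two properties.

- **(P1)** $\langle\nabla_\mu L,\delta\rangle>0$ whenever $\delta\ne0$.
- **(P2)** $B_{S,T}(H,H)>0$ for all $S,T\succeq0$ and all symmetric $H\neq0$.

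Here $\varphi(s)=\mathbb Ee^{-\tau s/2}$, so $\varphi'<0$ and (P2) follows from (2). For (P1), condition on the scales $\tau,\tau'$ in (1) and put $M=(I+a(\tau S+\tau'T))^{-1}$. The Gaussian integral
$$\mathbb E\big[e^{-a\|\delta+Az-A^*z'\|^2/2}\mid\tau,\tau'\big]=(\det M)^{1/2}e^{-a\delta^TM\delta/2}$$
gives, for $\delta\neq0$,
$$\langle\nabla_\mu L,\delta\rangle=2\,\mathbb E\int a\,\delta^TM\delta\,(\det M)^{1/2}e^{-a\delta^TM\delta/2}\,d\nu_\varepsilon>0. \tag{3}$$

From here on we need only (P1), (P2) and the identities of Lemma 7 in Appendix B. By (P2) and Lemma 7(ii),
$$\langle G(S,T')-G(S,T),\,T-T'\rangle>0\qquad\text{for all }T'\succeq0,\ T'\ne T. \tag{4}$$
Let $\theta$ be second-order stationary. By (P1), $\delta=0$. Write $G=G(S,T)$, so that $\nabla_AL=2GA=0$. Suppose that $S\ne T$.

*Step 1: $S$, $G$ and $T$ have a common eigenbasis.* Since $GS=SG=0$, there is an orthonormal basis $e_1,\dots,e_d$ in which $S$ and $G$ are diagonal. Let $J$ be any diagonal sign matrix in this basis. Lemma 7(i) gives
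$$G(S,JTJ)=G(JSJ,JTJ)=JGJ=G(S,T).$$
By (4), $JTJ=T$. As $J$ was arbitrary, $T$ is diagonal too. Denote the diagonal entries of $S,G,T$ by $s_i,g_i,t_i$.

*Step 2: $A$ has rank $k$.* Take $T'=S$ in (4). Since $G(S,S)=0$ and $\langle G,S\rangle=0$, we get $\langle G,T\rangle<0$. So some index $j$ has $g_j<0$ and $t_j>0$, and $GS=0$ forces $s_j=0$.

If $Aw=0$ for a unit vector $w$, then $(A+he_jw^T)(A+he_jw^T)^T=S+h^2e_je_j^T$. The second derivative of $L$ along this line at $h=0$ would be $2g_j<0$. Hence $A$ has rank $k$.

*Step 3: $S$ is supported on the largest entries of $T$.* Let $s_i>0$ and $s_l=0$. Put $\Omega=e_ie_l^T-e_le_i^T$ and $E=e_ie_l^T+e_le_i^T$. The commutators are $[\Omega,S]=-s_iE$ and $[\Omega,T]=(t_l-t_i)E$. By Lemma 7(iii),
$$0\le\frac{d^2}{dh^2}L(\mu^*,e^{h\Omega}A)\Big|_{h=0}=s_i\,(t_i-t_l)\,B_{S,T}(E,E).$$
Thus $t_i\ge t_l$.

Taking $l=j$ shows that $t_i>0$ for each of the $k$ indices with $s_i>0$. Also $t_j>0$, so $\operatorname{rank}T\ge k+1$. This is impossible because $A^*$ has $k$ columns. Therefore $S=T$ and $L(\theta)=0$. ∎

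Steps 1–3 vary only $A$, so the theorem also holds when the mean is known. With $k=1$ and a Gaussian kernel, this is the landscape guarantee of Theorem 2 of AGW. For the Gaussian kernel of width $\sigma^2$, the noise may have any known covariance $\Sigma_0$. Indeed $\Lambda$ is then proportional to $\mathcal N(0,(\sigma^2I+2\Sigma_0)^{-1})$, which a linear change of variables makes isotropic. Property (P1) then recovers the uniqueness of the stationary point in their Theorem 1.

The theorem does not extend to all characteristic, translation-invariant kernels. Take $d=2$, $k=1$, $\varepsilon=0$, Gaussian $z$, $A^*=(1,1)^T$ and the kernel
$$e^{-(x_1-y_1)^2/2}+e^{-(x_2-y_2)^2/2}+\eta\,e^{-\|x-y\|^2/2}.$$
At $\eta=0$ the loss compares only the marginals, and $(\mu^*,(1,-1)^T)$ is an isolated zero. For small $\eta>0$ there is therefore a local minimum nearby, and its loss is positive.

### 3.2 Gaussian with Underestimated Rank

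The data may have more directions of variation than the generator can represent. We now let $z$ be standard Gaussian and take the target $\mathcal N(\mu^*,T+\varepsilon^2I)$ with $\operatorname{rank}T>k$. Formula (1) still holds. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $T$.

**Theorem 2.** *For every admissible kernel, each second-order stationary point has $\mu=\mu^*$ and $S=\sum_{i\le k}s_iu_iu_i^T$, where $s_i>0$, the $u_i$ are orthonormal, and $Tu_i=\lambda_iu_i$.*

*For the Gaussian kernel $e^{-\|x-y\|^2/2\sigma^2}$, put*
$$v=\sigma^2+2\varepsilon^2,\qquad \rho=\prod_{i>k}(1+\lambda_i/v)^{-1/(k+2)}.$$
*If $\rho>1/2$, the minimum is attained, and every second-order stationary point is a global minimum with*
$$s_i=\frac{\lambda_i+(1-\rho)v}{2\rho-1}.$$
*If $\rho\le1/2$, all stationary points are strict saddles and the infimum is not attained.*

*Proof.* Now $S\ne T$ always holds, and Steps 1–3 above give the first claim.

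For the Gaussian kernel, rescale so that $v=1$. Up to a positive factor and an additive constant, the loss is
$$\alpha-2\beta\,e^{-\delta^T(I+S+T)^{-1}\delta/2},\qquad \alpha=\det(I+2S)^{-1/2},\quad\beta=\det(I+S+T)^{-1/2}. \tag{5}$$
At a second-order stationary point, differentiating in $s_i$ gives
$$\frac{1+s_i+\lambda_i}{1+2s_i}=\frac\beta\alpha\qquad(i\le k).$$
Substituting this into the determinants yields $\beta/\alpha=(\beta/\alpha)^{-k/2}\prod_{i>k}(1+\lambda_i)^{-1/2}$, that is, $\beta/\alpha=\rho$. Hence $(2\rho-1)s_i=\lambda_i+1-\rho>0$. This is impossible if $\rho\le1/2$.

If $\rho>1/2$, the $s_i$ are determined, and (5) takes the same value $\alpha(1-2\rho)<0$ at all points of the stated form. The second term of (5) tends to zero as $\|\theta\|\to\infty$, so (5) has nonnegative lower limit at infinity. A global minimum therefore exists. It is second-order stationary, so it has this common value. ∎

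For the kernel of AGW, Theorems 1 and 2 together exclude bad local minima for every pair of model rank and target rank.

### 3.3 Mixtures and Elliptical Models with Unknown Center

If $k=1$ and $z=\pm1$, then $P_\theta$ is an equal-weight mixture of two Gaussians with arbitrary means $\mu\pm A$. Here $\varphi(s)=\cos\sqrt s$ oscillates, so the argument for (P2) above does not apply. We recover (P2), for every latent law, with the **energy kernel**
$$\psi_0(x)=\sqrt{\sigma^2+\|x\|^2}-\sigma,\qquad \nu(da)=(2\pi)^{-1/2}a^{-3/2}e^{-a\sigma^2/2}\,da .$$
It is admissible when $\sigma^2+\varepsilon^2>0$. At $\sigma=0$ the loss is the usual energy distance.

**Theorem 3.** *For the energy kernel with $\sigma^2+\varepsilon^2>0$, the conclusion of Theorem 1 holds for all $d,k,\theta^*$ and every latent law allowed in Section 2.*

*Proof.* It suffices to check (P1) and (P2). Let $u\sim\mathcal N(0,I_d)$ and $v=\sigma^2+2\varepsilon^2\|u\|^2$, which is almost surely positive. Substituting $a=t^2$ in the definition of $\Lambda$ gives
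$$\int f\,d\Lambda=\mathbb E_u\frac1{\sqrt{2\pi}}\int_{\mathbb R}f(tu)\,t^{-2}e^{-vt^2/2}\,dt. \tag{6}$$
It follows that
$$\nabla^2\psi(x)=\int\omega\omega^T\cos(\omega^Tx)\,d\Lambda=\mathbb E_u\big[uu^Tv^{-1/2}e^{-(u^Tx)^2/2v}\big]\succ0 .$$
Since $Az-A^*z'$ is symmetric, (1) is an even and strictly convex function of $\delta$. This proves (P1).

Put $p=u^TSu$ and $q=u^TTu$. By (2) and (6), $B_{S,T}(H,H)=2\,\mathbb E_u[w\cdot(u^THu)^2]$, where
$$w=\frac1{\sqrt{2\pi}}\int_{\mathbb R} t^2\varphi'(t^2p)\,\varphi'(t^2q)\,e^{-vt^2/2}\,dt .$$
Let $\zeta,\zeta'$ be independent copies of $z_1$. We have $\varphi'(s)=-\mathbb E[\zeta\sin(\sqrt s\zeta)]/(2\sqrt s)$, and
$$\frac1{\sqrt{2\pi}}\int_{\mathbb R}\sin(tb)\sin(tb')\,e^{-vt^2/2}\,dt=v^{-1/2}e^{-(b^2+b'^2)/2v}\sinh(bb'/v).$$
For $p,q>0$, these formulas and the inequality $x\sinh x\ge x^2$ give
$$
\begin{aligned}
w&=\frac1{4\sqrt{pqv}}\,\mathbb E\Big[\zeta\zeta'e^{-(p\zeta^2+q\zeta'^2)/2v}\sinh\big(\sqrt{pq}\,\zeta\zeta'/v\big)\Big]\\
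&\ge\frac1{4v^{3/2}}\,\mathbb E\big[\zeta^2e^{-p\zeta^2/2v}\big]\,\mathbb E\big[\zeta^2e^{-q\zeta^2/2v}\big]>0 .
\end{aligned}
$$
The lower bound extends to $pq=0$ by continuity. This proves (P2). ∎

Besides two-component mixtures, the theorem covers data near an unknown ellipse or ellipsoid, by taking $z$ uniform on a sphere. It also lets us prove that GD converges, which AGW had to assume.

**Corollary 4.** *In the setting of Theorem 1 or 3, run GD with a constant step smaller than $1/\sup\|\nabla^2L\|$. For almost every initialization, if the iterates converge then their limit is a global minimum. In Theorem 3, if $\varepsilon>0$ and $z$ is sub-Gaussian, the iterates always converge.*

The proof is in Appendix A.1. For mixtures, the choice of kernel becomes important once the center is learned.

**Proposition 5.** *Let $k=1$, $z=\pm1$ and $A^*\ne0$.*

*(a) If $\mu=\mu^*$ is fixed, the landscape in $A$ is benign for every admissible kernel.*

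*(b) If $\mu$ is learned and the kernel is Gaussian, then in every dimension $L$ has a non-global local minimum once $\|A^*\|$ is large enough.*

Part (a) extends the landscape guarantee of Theorem 3 of AGW to all admissible kernels. Part (b) shows that our Theorem 3 is false for the Gaussian kernel. Both are proved in Appendix A.2.

### 3.4 Gaussian with Finite Samples

We return to standard Gaussian $z$, with $1\le r=\operatorname{rank}T\le k$. Let $\lambda$ be the smallest nonzero eigenvalue of $T$. Scale the data so that $\operatorname{tr}T+d\varepsilon^2\le1$, and consider
$$\Theta=\{\theta:\|\delta\|\le1,\ \|A\|_F\le1\}.$$
Any bounded region fits inside $\Theta$ after rescaling. Assume $\int(a+a^2)\,d\nu<\infty$, and multiply the kernel by a constant so that this integral is $1$. Set
$$c=\int\min(a,a^2)\,e^{-5a}\,d\nu_\varepsilon\in(0,1].$$

Call a point *$\eta$-stationary* if $\|\nabla L\|\le\eta$ and $\nabla^2L\succeq-\eta I$ there. Let $\widehat L$ be the usual unbiased estimate of $L$, built from at least $n\ge2$ real samples and at least $n$ generated samples $\mu+Az_i+\varepsilon\xi_i$. The pairs $(z_i,\xi_i)$ are drawn once.

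**Theorem 6.**

*(a) Let $0<\gamma\le1$ and $\eta\le10^{-5}\lambda c^4\gamma^4/r^2$. Every $\eta$-stationary point in $\Theta$ satisfies*
$$\|\mu-\mu^*\|\le\frac\eta{2c},\qquad\|AA^T-T\|_F<\gamma .$$
*If also $k=r$ and $\gamma\le c\lambda/(5\sqrt r)$, then $\|AA^T-T\|_F\le6\eta/(c\sqrt\lambda)$.*

*(b) With probability at least $1-p$, every second-order stationary point of $\widehat L$ in $\Theta$ is $\eta_n$-stationary for $L$, where $\eta_n=Cp^{-1}k^2\sqrt{d/n}$ and $C$ is an absolute constant.*

The proof is in Appendix A.3. Thus $n=d\cdot\mathrm{poly}(k,1/c,1/\lambda,1/\gamma,1/p)$ samples make every empirical local minimum in $\Theta$ accurate to within $\gamma$. When $k=r$, the error decays as $\sqrt{d/n}$.

The constant $c$ also bears on vanishing gradients. Take $\varepsilon=0$ and a width $\sigma\le1$. For the Gaussian kernel, $c$ is exponentially small in $1/\sigma^2$. For the energy kernel it is of order $\sigma^3$, so a width that is too narrow costs only a polynomial factor.

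## 4 Conclusions

The benign landscapes found by AGW persist at every rank, with an unknown mean, and for all admissible radial kernels. With the energy kernel they persist for general elliptical models as well. In each case the reason is rotation invariance together with a definite mixed derivative.

Some questions remain open. When the rank is underestimated and the kernel is not Gaussian, we identify the subspace of each local minimum but do not prove global optimality. For bounded kernels we do not exclude that GD diverges. The exponents in Theorem 6 are not optimized. Finally, mixtures with unequal weights or with three or more free means lie outside our model.

## A PROOFS OF MAIN RESULTS

### A.1 Proof of Corollary 4

For a $C^2$ function and the stated step size, the initializations from which GD converges to a strict saddle form a null set (Lee et al., 2019). Any limit of GD is stationary, so the first claim follows.

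For a real analytic function, every bounded GD sequence with this step size converges (Absil et al., 2005). Since $L$ decreases along the iterates, it remains to show that $L$ is coercive and analytic.

Let $\mathcal E$ be the usual energy distance and $U_\theta=\mu+Az$. The function $\psi(x)-\|x\|$ is bounded, so $L(\theta)=\mathcal E(U_\theta,U_{\theta^*})+O(1)$. The map $\theta\mapsto\mathcal E(U_\theta,0)$ is continuous, positively homogeneous of degree one, and positive for $\theta\ne0$. The triangle inequality for $\sqrt{\mathcal E}$ now gives $L(\theta)\to\infty$ as $\|\theta\|\to\infty$.

The measure $\nu_\varepsilon$ is supported on $a\le1/(2\varepsilon^2)$. Hence $\psi$ extends to an entire function on $\mathbb C^d$ with
$$|\psi(x)|\le\text{const}\cdot\|x\|^2e^{\|\operatorname{Im}x\|^2/4\varepsilon^2}.$$
For sub-Gaussian $z$, the expectations in (1) therefore converge locally uniformly for complex $\theta$ with small imaginary part. So $L$ is real analytic. ∎

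### A.2 Proof of Proposition 5

(a) Write $m=A$, $m^*=A^*$ and $\psi(x)=g(\|x\|^2)$, where $g''<0$. Put $p=m-m^*$ and $q=m+m^*$. Then $L=\psi(p)+\psi(q)-\frac12\psi(2m)+\text{const}$, and stationarity reads
$$g'(\|p\|^2)\,p+g'(\|q\|^2)\,q=g'(\|p+q\|^2)\,(p+q).$$
If $p=0$ or $q=0$, the point is a global minimum.

Suppose that $p$, $q$ and $-(p+q)$ are nonzero and collinear. Two of them point the same way, with lengths $l_1,l_2$, and the equation becomes
$$l_1g'(l_1^2)+l_2g'(l_2^2)=(l_1+l_2)\,g'((l_1+l_2)^2).$$
This is impossible because $g'$ is strictly decreasing.

In the remaining cases, either $m=0$ or $p,q$ are linearly independent. The latter forces $\|p\|=\|q\|=2\|m\|$. In both cases $m\perp m^*$ and $\|p\|\ge2\|m\|$. The second derivative of $L$ in the direction $m^*/\|m^*\|$ is then
$$4\big(g'(\|p\|^2)-g'(4\|m\|^2)\big)+8g''(\|p\|^2)\|m^*\|^2<0 .$$

Note that the nonzero saddles have $\|m\|^2=\|m^*\|^2/3$. The factor $1/3$ is missing from Theorem 3 of AGW, which does not affect its landscape conclusion.

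(b) Let $x_1,x_2$ be the model means, and translate so that the true means are $0$ and $y$. Put $K(x)=e^{-\|x\|^2/2(\sigma^2+2\varepsilon^2)}$. Up to a positive factor and an additive constant, the loss is
$$f(x_1,x_2)-K(x_1-y)-K(x_2-y),\qquad f=K(x_1-x_2)-K(x_1)-K(x_2).$$
At a point with $x_2=-x_1$ and $K(x_1)=0.8$, we have $f=0.8^4-1.6<-1.19$. The lower limit of $f$ at infinity is at least $-1$. So there is a closed ball containing this point with $f>-1.1$ on its boundary.

For large $\|y\|$, the two terms involving $y$ total less than $0.01$ in absolute value on the ball. The minimum of $L$ over the ball is then attained in the interior. Neither model mean equals $y$ there, so the loss is positive. ∎

### A.3 Proof of Theorem 6

**Part (a).** We write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_*$ for its nuclear norm. For an orthogonal projector $P$, let $P^\perp=I-P$.

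*Reduction to a known mean.* In (3) we have $M\succeq e^{-2a}I$, $(\det M)^{1/2}\ge e^{-a}$ and $\delta^TM\delta\le1$. Hence $2c\|\delta\|^2\le\eta\|\delta\|$, which is the bound on the mean.

Write $L=f(A)+R$, where $f(A)=F(AA^T,T)$ and
$$R=2\int(1-\cos\omega^T\delta)\,e^{-\|A^T\omega\|^2/2}\,e^{-\omega^TT\omega/2}\,d\Lambda .$$
In a direction $\Delta$ with $\|\Delta\|_F=1$, the first two derivatives of $e^{-\|A^T\omega\|^2/2}$ are bounded by $\|A^T\omega\|\|\Delta^T\omega\|$ and $\|\Delta^T\omega\|^2$. By (9) in Lemma 8, the corresponding derivatives of $R$ are at most $3\|\delta\|^2\le\eta$ in absolute value. So $A$ is $\eta'$-stationary for $f$, where
$$\eta'=2\eta\le\frac{c^2\lambda\kappa^2}{18},\qquad\kappa:=\frac{c\gamma^2}{24r}. \tag{7}$$
In particular $\|GA\|_F\le\eta'/2$. Put $D=\|S-T\|_F$, and suppose that $D\ge\gamma$.

*Step 1: $A$ has no small singular value.* By Lemma 8, $\langle G,S-T\rangle\ge cD^2$. Since $|\langle G,S\rangle|\le\eta'/2$,
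$$-\langle G,T\rangle\ge c\gamma^2/2. \tag{8}$$
As $\operatorname{tr}T\le1$, some unit vector $u$ has $u^TGu\le-c\gamma^2/2$. Let $b$ be the least eigenvalue of $A^TA$, with unit eigenvector $w$. Put $H=u(Aw)^T+(Aw)u^T$, so that $\|H\|_*\le2\sqrt b$. In the direction $uw^T$, Lemma 8 gives
$$-\eta'\le2u^TGu+\partial_S^2F[H,H]\le-c\gamma^2+12b .$$
Hence $b\ge\kappa$.

*Step 2: part of $T$ lies outside the range of $S$.* Let $P$ project onto the range of $S$, which has dimension $k$. Then $\|GP\|_F\le\eta'/(2\sqrt b)$ and $\|G-P^\perp GP^\perp\|_F\le2\|GP\|_F$. Put $t_0=\|P^\perp TP^\perp\|$. From (8) and $\|G\|\le1$,
$$c\gamma^2/2\le\eta'/\sqrt\kappa+rt_0 .$$
By (7), $t_0\ge\kappa$. Inequality (10) of Lemma 8 then gives
$$\|P^\perp TP\|_F\le\frac{\eta'}{2c\sqrt\kappa}\le\frac{ct_0}{18}.$$

*Step 3: part of $S$ lies outside the range of $T$.* Let $Q$ project onto the range of $T$, and put $s_0=\|Q^\perp SQ^\perp\|$. We have $\|Q^\perp P\|\ge\|P^\perp Q\|$: the two sides are equal if $k=r$, and the left side is $1$ if $k>r$. Since $S\succeq bP$ and $T\preceq Q$,
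$$s_0\ge b\|Q^\perp P\|^2\ge bt_0\ge\kappa^2.$$
Let $G'=G(T,S)$. Lemma 7(iv) gives $\|Q^\perp G'T\|_F\le\|[G,S]\|_F\le\eta'$, so $\|Q^\perp G'Q\|_F\le\eta'/\lambda$. Applying (10) with $S$ and $T$ exchanged,
$$\|Q^\perp SQ\|_F\le\frac{\eta'}{c\lambda}\le\frac{cs_0}{18}.$$

*Step 4: rotation.* Let $e$ and $v$ be top unit eigenvectors of $P^\perp TP^\perp$ and $Q^\perp SQ^\perp$, respectively. By Steps 2 and 3,
$$Se=Tv=0,\qquad\|Te-t_0e\|\le ct_0/18,\qquad\|Sv-s_0v\|\le cs_0/18 .$$
Put $\Omega=ve^T-ev^T$ and $E=ve^T+ev^T$. Then $\|E\|_F^2\ge2$ and $\|E\|_*\le2$. Moreover,
$$[\Omega,S]=-s_0(E+E_1),\qquad[\Omega,T]=t_0(E+E_2),\qquad\|E_1\|_*,\|E_2\|_*\le c/9 .$$
Lemma 8 yields
$$B_{S,T}(E+E_1,E+E_2)\ge2c-\tfrac32\big(\tfrac{4c}9+\tfrac{c^2}{81}\big)\ge c.$$
Also $\Omega A=-ev^TA$, so $\|\Omega^2A\|_F\le\|\Omega A\|_F=\sqrt{s_0}\le1$. By Lemma 7(iii),
$$-cs_0t_0\ge\frac{d^2}{dh^2}f(e^{h\Omega}A)\Big|_{h=0}=\nabla^2f[\Omega A,\Omega A]+\langle\nabla f,\Omega^2A\rangle\ge-2\eta'\sqrt{s_0}.$$
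Thus $\eta'\ge c\kappa^2/2$, contradicting (7). Therefore $D<\gamma$.

*The refined bound.* Let $k=r$ and $\gamma\le c\lambda/(5\sqrt r)$, and define $b$ and $P$ as above. Weyl's inequality gives $b\ge\lambda/2$, so $\|GP\|_F\le\eta\sqrt{2/\lambda}$. We also have
$$\operatorname{tr}(P^\perp TP^\perp)\le\|P^\perp T\|_F^2/\lambda\le D^2/\lambda,\qquad\|G\|\le\tfrac32\sqrt{2r}\,D .$$
Consequently,
$$
\begin{aligned}
cD^2&\le\langle G-P^\perp GP^\perp,S-T\rangle-\langle G,P^\perp TP^\perp\rangle\\
&\le2\|GP\|_FD+\tfrac32\sqrt{2r}\,D^3/\lambda\ \le\ 2\|GP\|_FD+cD^2/2 .
\end{aligned}
$$
Hence $D\le4\|GP\|_F/c\le6\eta/(c\sqrt\lambda)$.

**Part (b).** Below, $C$ denotes absolute constants. Let $N=\lfloor n/2\rfloor$ and $\ell(\theta)=2\psi_0(x-y)-\psi_0(x-x')$. Up to a term independent of $\theta$, $\widehat L$ is an average, over permutations of the two samples, of means of $N$ independent copies of $\ell$. This is Hoeffding's representation. By Jensen's inequality, it suffices to bound the expected uniform deviations for one such mean.

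Our normalization gives $\|\nabla\psi_0(x)\|\le\|x\|$ and $\|\nabla^2\psi_0\|,\|\nabla^3\psi_0\|\le C$. Let $Z$ be $1$ plus the sum of $\|z\|+\varepsilon\|\xi\|$ over the three draws $x,x',y$. On $\Theta$, the first three derivatives of $\ell$ have norm at most $CZ^3$. Since $d\varepsilon^2\le1$, we have $\mathbb EZ^6\le Ck^3$.

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.7.11 and 2.14.2). Suppose a class of functions is indexed by a subset of $\mathbb R^m$ of diameter at most $C$. Suppose it is bounded by a function $W$ and is $W$-Lipschitz in the index. Then the expected uniform deviation of its $N$-sample means is at most $C\sqrt{m\,\mathbb EW^2/N}$.

Apply this to $\nabla\ell(\theta)[\Delta]$ and $\nabla^2\ell(\theta)[\Delta,\Delta]$, indexed by $\theta\in\Theta$ and $\|\Delta\|\le1$. Here $m=2d(k+1)$ and $W=CZ^3$. We obtain
$$\mathbb E\sup_\Theta\big(\|\nabla\widehat L-\nabla L\|+\|\nabla^2\widehat L-\nabla^2L\|\big)\le Ck^2\sqrt{d/n}.$$
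Markov's inequality completes the proof. ∎

## B LEMMAS

**Lemma 7.** *For any admissible kernel and any latent law of Section 2, the following hold.*

*(i) For orthogonal $R$, $G(RSR^T,RTR^T)=R\,G(S,T)R^T$.*

*(ii) $G(S,S)=0$, and*
$$\langle G(S,T')-G(S,T),H\rangle=\int_0^1B_{S,\,T'+h(T-T')}(H,T-T')\,dh.$$

*(iii) For skew-symmetric $\Omega$,*
$$\frac{d^2}{dh^2}F(e^{h\Omega}Se^{-h\Omega},T)\Big|_{h=0}=B_{S,T}([\Omega,S],[\Omega,T]).$$

*(iv) $[G(S,T),S]+[G(T,S),T]=0$.*

*Proof.* The measure $\Lambda$ is orthogonally invariant, so $F(RSR^T,RTR^T)=F(S,T)$. Differentiating in $S$ gives (i).

Since $F\ge0$ and $F(S,S)=0$, we have $G(S,S)=0$. The rest of (ii) is the fundamental theorem of calculus.

Write $S_h=e^{h\Omega}Se^{-h\Omega}$, and define $T_h$ likewise. Invariance gives $F(S_h,T_{h'})=F(S_{h-h'},T)$. Applying $-\partial_h\partial_{h'}$ at the origin gives (iii).

Finally, $F$ is symmetric in its two arguments and $F(S_h,T_h)$ is constant. Thus
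$$\langle G(S,T),[\Omega,S]\rangle+\langle G(T,S),[\Omega,T]\rangle=0$$
for all skew-symmetric $\Omega$, which is (iv). ∎

**Lemma 8.** *In the setting of Section 3.4, let $S,T\succeq0$ have trace at most $1$, and let $G=G(S,T)$. For all symmetric $H,H'$,*
$$\int|\omega^TH\omega|\,|\omega^TH'\omega|\,d\Lambda\le3\|H\|_*\|H'\|_*, \tag{9}$$
$$B_{S,T}(H,H)\ge c\|H\|_F^2,\qquad|B_{S,T}(H,H')|\le\tfrac32\|H\|_*\|H'\|_*,\qquad\partial_S^2F[H,H]\le3\|H\|_*^2,$$
$$\langle G,S-T\rangle\ge c\|S-T\|_F^2,\qquad\|G\|\le\min\big(1,\tfrac32\|S-T\|_*\big).$$
*If $P$ is an orthogonal projector commuting with $S$, then*
$$c\,\|P^\perp TP\|_F\le\|P^\perp GP\|_F. \tag{10}$$

*Proof.* The first two moments of $\nu_\varepsilon$ are at most those of $\nu$. So for unit vectors $u,u'$,
$$\int(u^T\omega)^2d\Lambda\le1,\qquad\int(u^T\omega)^2(u'^T\omega)^2d\Lambda\le3.$$
Expanding $H$ and $H'$ in their eigenbases gives (9). The upper bounds on $B$ and $\partial_S^2F$, and the bound $\|G\|\le1$, follow because $\varphi(s)=e^{-s/2}$ satisfies $0\le\varphi\le1$, $|\varphi'|\le\frac12$ and $|\varphi''|\le\frac14$ for $s\ge0$.

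With $M=(I+a(S+T))^{-1}$, formula (2) becomes
$$B_{S,T}(H,H)=\frac12\int a^2(\det M)^{1/2}\Big[(\operatorname{tr}HM)^2+2\|M^{1/2}HM^{1/2}\|_F^2\Big]d\nu_\varepsilon .$$
Since $M\succeq e^{-2a}I$ and $(\det M)^{1/2}\ge e^{-a}$, this is at least $c\|H\|_F^2$. The two remaining bounds on $G$ follow from Lemma 7(ii) with $T'=S$.

For (10), let $J=2P-I$, so that $JSJ=S$. Lemma 7(i) and (ii), with $T'=JTJ$, give
$$\langle JGJ-G,\,T-JTJ\rangle\ge c\|T-JTJ\|_F^2 .$$
Now apply the Cauchy–Schwarz inequality and the identity $\|H-JHJ\|_F=2\sqrt2\,\|P^\perp HP\|_F$, valid for symmetric $H$. ∎
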